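# The admissible parameter range of a half-space projection algorithm for sparse signal reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Wang write the $\ell_1$-regularized least squares problem as a quadratic program with Hessian $M$ and solve it by a half-space projection algorithm with step size $\beta$ and a parameter $t\in[0,1]$. We ask which real values of $t$ work. For $\beta\|M\|\le 1/2$ the answer is exact. The main iterates converge to a solution for all data and starting points if and only if $t\le1$, whereas the intermediate projected points always approach the solution set if and only if $t\le2$. Linear convergence for all $t\le1$ persists when $\beta\|M\|<16/17$. When $\beta\|M\|<(\sqrt7-1)/2$, it extends to stationary points of nonconvex quadratic programs that are bounded below. For every $t>1$, in contrast, the algorithm can cycle when $\beta\|M\|$ is close to 1. Without the half-space, the iteration for the $\ell_1$ problem is a preconditioned Douglas–Rachford method, and its projected points converge to a solution for all $0<t<2$ and $\beta\|M\|<1$.

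**Mathematics Subject Classifications.** 65K15, 90C20, 90C33.

**Keywords.** Compressive sensing, subgradient extragradient method, Douglas–Rachford splitting, R-linear convergence, periodic orbit.

## 1. Introduction

In compressive sensing, a sparse signal $x\in R^n$ is to be found from measurements $y\in R^m$ taken with a matrix $A\in R^{m\times n}$. A standard estimate is a solution of

$$\min_{x\in R^n}\ \frac12\|Ax-y\|^2+\rho\|x\|_1,\qquad \rho>0. \tag{1.1}$$

Figueiredo et al. [5] split $x$ into its positive and negative parts and applied gradient projection to the resulting quadratic program. Local linear rates for soft-thresholding methods were obtained by Tao et al. [16] and Bello-Cruz et al. [1]. The quadratic program is also a monotone variational inequality, so extragradient methods apply. Censor et al. [3] replaced the second projection of the extragradient method by a projection onto a half-space, and Tseng [17] replaced it by an explicit correction. The algorithm of Feng and Wang [4] joins these two methods through a parameter $t$. At $t=0$ it is the subgradient extragradient method of [3], and at $t=1$ it is Tseng's step followed by the half-space projection. Convergence is proved in [4] for $t\in[0,1]$ and $\theta:=\beta\|M\|<1$, where $\beta$ is the step size and $M$ is the Hessian.

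That proof shows that the distance to a solution decreases, and it uses both inequalities $0\le t\le1$. The extensions of the half-space method beyond monotone operators that we know of, such as that of Liu and Yang [8], rest on the same distance estimate and assume that the Minty variational inequality is solvable. These arguments do not use the symmetry of $M$. Descent of the objective has been exploited for other extragradient schemes by Boţ and Csetnek [2] and Nguyen et al. [10], but their schemes contain neither the half-space nor the parameter.

We ask what the true range of $t$ is. The algorithm produces main iterates $w^k$ and intermediate projected points $z^k$, and the answer differs for the two sequences. For problem (1.1) we prove the following.

| Parameter | Step size | Behavior |
|---|---|---|
| $t\le1$ | $\theta<16/17$ | $w^k$ and $z^k$ converge linearly to the same solution |
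| $1<t<2$ | $\theta\le1/2$ | $z^k$ converges linearly to a solution, $w^k$ to a non-solution |
| $t=2$ | $\theta\le1/2$ | $z^k$ approaches the solution set, $w^k$ can cycle |
| $1<t\le2$ | $\theta$ close to 1, depending on $t$ | both can cycle |
| $t>2$ | any $\theta\in(0,1)$ | both can cycle |

For $t\le1$ and $\theta<(\sqrt7-1)/2$, our argument needs no convexity. In particular, the subgradient extragradient method then converges linearly to a stationary point of every quadratic program that is bounded below, with no Minty condition. We also show that the cycles for $1<t<2$ are caused by the half-space projection, since they disappear when it is omitted.

Section 2 recalls the formulation and the algorithm. Section 3 contains the convergence theorems. Section 4 gives the counterexamples and deduces the exact range of $t$. Section 5 lists the cases that remain open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|u\|_W^2=\langle u,Wu\rangle$, and $s_+=\max\{s,0\}$. The vector of ones is $e$. The projection onto a closed convex set $C$ is $P_C$, and its normal cone at $z$ is $N_C(z)$. Linear convergence always means R-linear convergence.

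## 2. Formulation and algorithm

Put $x=\mu-\nu$ and $w=(\mu;\nu)$. Problem (1.1) is equivalent to minimizing

$$f(w)=\frac12\|(A,-A)w-y\|^2+\rho e^\top w\quad\text{over}\quad C=R^{2n}_+. \tag{2.1}$$

The gradient is $F(w)=Mw-p$, where $M=(A,-A)^\top(A,-A)$ and $p=(A,-A)^\top y-\rho e$. The solution set is

$$\Omega=\{z\in C:\ 0\in F(z)+N_C(z)\}. \tag{2.2}$$

We call (2.1) the *sparse model*. In it, $M$ is positive semidefinite and $f(z)\ge\rho\|z\|_1$ on $C$. Moreover, $F$ never vanishes, because its entries sum to $2n\rho$.

Some results hold for a *general quadratic program*. By this we mean a nonempty polyhedron $C$ and a quadratic function $f$, with any symmetric Hessian $M$, that is bounded below on $C$. Then (2.2), with $F=\nabla f$, is the set of stationary points.

We use two classical facts.

**Proposition 2.1** [14]. *Let $S$ be a multifunction between Euclidean spaces whose graph is a finite union of polyhedra. There is $\eta>0$ such that, for all sufficiently small $\xi$, every point of $S(\xi)$ lies within distance $\eta\|\xi\|$ of a point of $S(0)$.*

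**Proposition 2.2** [7]. *Let $M$ be positive semidefinite and $\gamma>0$. The Douglas–Rachford residual*
$$D(v)=P_C(v)-(I+\gamma F)^{-1}(2P_C(v)-v)$$
*satisfies $\langle D(v)-D(v'),v-v'\rangle\ge\|D(v)-D(v')\|^2$ for all $v,v'$.*

Here is the method of [4], with the restriction on $t$ removed.

**Algorithm 2.1.**

*Step 0.* Choose $t\in R$, a step size $\beta>0$ with $\theta=\beta\|M\|<1$, and any $w^0$. Put $k=0$.

*Step 1.* Form
$$v^k=w^k-\beta F(w^k),\qquad z^k=P_C(v^k),\qquad a^k=v^k-z^k.$$

*Step 2.* With $H_k=\{w:\langle a^k,w-z^k\rangle\le0\}$, put
$$w^{k+1}=P_{H_k}\big(w^k-\beta F(z^k)-ta^k\big).$$

*Step 3.* Increase $k$ by one and return to Step 1.

In [4] the algorithm stops if $w^k=z^k$, which happens exactly when $w^k\in\Omega$. We omit this test, so that all sequences are infinite. It is never triggered in the examples of Sect. 4.

We use the abbreviations
$$K=\beta M,\quad B=I-K,\quad r^k=w^k-z^k,\quad q^k=w^{k+1}-z^k,\quad d^k=z^{k+1}-z^k.$$
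The matrix $B$ is positive definite. By the optimality conditions for projection onto a half-space, Step 2 is equivalent to the existence of a number $\tau_k$ with

$$w^{k+1}=w^k-\beta F(z^k)-\tau_ka^k, \tag{2.3}$$

$$\tau_k\ge t,\qquad \langle a^k,q^k\rangle\le0,\qquad(\tau_k-t)\langle a^k,q^k\rangle=0. \tag{2.4}$$

Since $\beta F(w^k)=r^k-a^k$ and $F$ is affine, we have

$$Br^k=\beta F(z^k)+a^k,\qquad q^k=Kr^k+(1-\tau_k)a^k,\qquad r^{k+1}=q^k-d^k. \tag{2.5}$$

Finally, $a^{k+1}\in N_C(z^{k+1})$ gives $\langle a^{k+1},d^k\rangle\ge0$. Expanding $f$ about $z^{k+1}$, we obtain, for every $s\ge0$,

$$2\beta\big(f(z^{k+1})-f(z^k)\big)\le2\langle\beta F(z^{k+1})+sa^{k+1},d^k\rangle-\langle d^k,Kd^k\rangle. \tag{2.6}$$

## 3. Convergence

We replace the distance to a solution by merit functions built from $f(z^k)$. The first lemma turns descent into a linear rate, following the error bound argument of Luo and Tseng [9].

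**Lemma 3.1.** *Consider a general quadratic program. Let $z^k\in C$ and $\xi^k\in\beta F(z^k)+N_C(z^k)$. Suppose that numbers $\Phi_k$ and constants $\gamma_1,\gamma_2>0$ satisfy*
$$0\le\Phi_k-2\beta f(z^k)\le\gamma_1\|\xi^k\|^2,\qquad \Phi_{k+1}\le\Phi_k-\gamma_2\big(\|\xi^{k+1}\|^2+\|z^{k+1}-z^k\|^2\big).$$
*Then $\xi^k\to0$ linearly, and $z^k$ converges linearly to a point of $\Omega$.*

*Proof.* The sequence $\Phi_k$ decreases to a finite limit $\Phi_\infty$, so $\xi^k\to0$. Apply Proposition 2.1 to $(\beta F+N_C)^{-1}$. For large $k$ there is $\bar z^k\in\Omega$ such that $u^k=z^k-\bar z^k$ satisfies $\|u^k\|\le\eta\|\xi^k\|$. We have $\langle F(\bar z^k),u^k\rangle\ge0$ and $\langle\beta F(z^k),u^k\rangle\le\langle\xi^k,u^k\rangle$. Expanding $f$ about $\bar z^k$ and about $z^k$ therefore gives
$$\langle u^k,Ku^k\rangle\le2\beta\big(f(z^k)-f(\bar z^k)\big)\le2\langle\xi^k,u^k\rangle-\langle u^k,Ku^k\rangle.$$
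Hence $|\Phi_k-2\beta f(\bar z^k)|\le\gamma_3\|\xi^k\|^2$ for a constant $\gamma_3$.

If two stationary points lie in the relative interior of the same face of $C$, the derivative of $f$ along the segment joining them vanishes at both ends, so $f$ is constant on that segment. Thus $f(\Omega)$ is finite, and $2\beta f(\bar z^k)=\Phi_\infty$ for large $k$. For such $k$,
$$\Phi_{k+1}-\Phi_\infty\le\gamma_3\|\xi^{k+1}\|^2\le\frac{\gamma_3}{\gamma_2}(\Phi_k-\Phi_{k+1}).$$
So $\Phi_k-\Phi_\infty$ decays geometrically, and so do $\|\xi^k\|$ and $\|z^{k+1}-z^k\|$. The limit of $z^k$ belongs to the closed set $\Omega$. □

In each of the next two lemmas we add to (2.6) a quadratic inequality supplied by the half-space, and then diagonalize $K$. This use of multipliers is in the spirit of [6].

**Lemma 3.2.** *Let $M$ be symmetric and $t\le1$. Suppose there is $\lambda>0$ such that every eigenvalue $\kappa$ of $K$ satisfies*
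$$\chi_\lambda(\kappa):=4\lambda(1-\kappa_+)-\lambda^2\kappa^2-(1-\kappa)^2>0. \tag{3.1}$$
*Then $\|q^k\|\le\|Kr^k\|$, and there are a positive definite matrix $W$ and $\gamma>0$ such that $\Phi_k=2\beta f(z^k)+\|q^k\|_W^2$ satisfies*
$$\Phi_{k+1}\le\Phi_k-\gamma\big(\|q^k\|^2+\|d^k\|^2\big).$$

*Proof.* By (2.4), either $\tau_k=t\le1$ or $\langle a^k,q^k\rangle=0$. In both cases $(1-\tau_k)\langle a^k,q^k\rangle\le0$, so (2.5) gives
$$\|q^k\|^2\le\langle q^k,Kr^k\rangle. \tag{3.2}$$
This proves the first assertion.

Take $s=1$ in (2.6), and use (2.5) and $2B+K=I+B$. Adding $2\lambda$ times (3.2) at index $k+1$, we obtain
$$\begin{aligned}2\beta\big(f(z^{k+1})-f(z^k)\big)\le{}&2\langle Bq^k,d^k\rangle-\langle d^k,(I+B)d^k\rangle\\&+2\lambda\langle q^{k+1},K(q^k-d^k)\rangle-2\lambda\|q^{k+1}\|^2.\end{aligned}$$
Expand the right side in an orthonormal eigenbasis of $K$. Fix a basis vector with eigenvalue $\kappa$, put $b=1-\kappa$, and let $q,q',d$ be the corresponding coordinates of $q^k,q^{k+1},d^k$. Their contribution is
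$$-(1+b)\Big(d-\frac{bq-\lambda\kappa q'}{1+b}\Big)^2+\frac{b^2q^2+2\lambda\kappa qq'+\big(\lambda^2\kappa^2-2\lambda(1+b)\big)q'^2}{1+b}.$$
Since $2\kappa qq'\le|\kappa|(q^2+q'^2)$, the last fraction is at most $\alpha_1q^2-\alpha_2q'^2$, where
$$\alpha_1=\frac{b^2+\lambda|\kappa|}{1+b}>0,\qquad\alpha_2=\alpha_1+\frac{\chi_\lambda(\kappa)}{1+b}>\alpha_1.$$
Let $W$ have the eigenvalue $(\alpha_1+\alpha_2)/2$ on this basis vector. Then $\Phi_{k+1}-\Phi_k$ is at most the sum, over the basis, of
$$-(1+b)\Big(d-\frac{bq-\lambda\kappa q'}{1+b}\Big)^2-\frac{\alpha_2-\alpha_1}{2}(q^2+q'^2).$$
Each of these forms is negative definite in $(q,q',d)$. □

Inequality (3.2) is not available for $t>1$. Its replacement uses a property of the orthant: any two of its normal vectors have a nonnegative inner product.

**Lemma 3.3.** *Consider the sparse model with $1<t\le2$ and $\theta\le1/2$. Put*
$$\xi^k=\beta F(z^k)+ta^k,\qquad c^k=(\tau_k-t)a^k,\qquad h^k=w^k-w^{k+1},$$
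$$T=tI-K,\qquad\Phi_k=2\beta f(z^k)+\|\xi^k\|^2_{T^{-1}}.$$
*Then*
$$\xi^k=h^k-c^k,\qquad\xi^{k+1}=\xi^k-tBh^k-Td^k, \tag{3.3}$$
*and there is $\gamma>0$ such that*
$$\Phi_{k+1}\le\Phi_k-\gamma\big(\|d^k\|^2+\|c^k\|^2+\|Kh^k\|^2+(2-t)\|h^k\|^2\big). \tag{3.4}$$

*Proof.* We drop the index $k$, mark the index $k+1$ by a plus sign, and put $\sigma=t-1\in(0,1]$. The first identity in (3.3) is (2.3). Since $v^+-v=-Bh$, we have
$$a-a^+=Bh+d, \tag{3.5}$$
which gives the second identity.

Now use (2.6) with $s=t$, together with
$$\|\xi^++Td\|_{T^{-1}}^2=\|\xi^+\|_{T^{-1}}^2+2\langle\xi^+,d\rangle+\langle d,Td\rangle.$$
This yields $\Phi^+-\Phi\le\|\xi-tBh\|_{T^{-1}}^2-\|\xi\|_{T^{-1}}^2-t\|d\|^2$. Substituting $\xi=h-c$, we get
$$\frac{\Phi^+-\Phi}{t}\le-\|d\|^2-\langle h,BT^{-1}(2I-tB)h\rangle+2\langle c,BT^{-1}h\rangle. \tag{3.6}$$

Next we control $c$. By (2.5), $Br=h-c-\sigma a$, so $q=r-h=B^{-1}(Kh-c-\sigma a)$. By (2.4), $\langle c,q\rangle=0$. The vector $c$ is a nonnegative multiple of $a$, the matrix $B^{-1}-I$ is positive semidefinite, and both $c$ and $a^+$ have nonpositive entries. Therefore
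$$\langle c,B^{-1}a\rangle\ge\langle c,a\rangle\ge\langle c,a-a^+\rangle.$$
With (3.5), these facts give
$$0\le\langle c,B^{-1}(Kh-c)\rangle-\sigma\langle c,Bh+d\rangle. \tag{3.7}$$

Add (3.7) to (3.6) and pass to an orthonormal eigenbasis of $B$. For an eigenvalue $b\in[1/2,1]$, the scalar coordinates $d,c,h$ contribute
$$-\Big(d+\frac{\sigma c}{2}\Big)^2-\frac V4c^2+\Gamma ch-\omega(2-tb)h^2, \tag{3.8}$$
where
$$\omega=\frac b{b+\sigma},\qquad V=\frac4b-\sigma^2>0,\qquad\Gamma=2\omega+\frac{1-b}b-\sigma b.$$
Since $2\omega\ge b$, we have $\Gamma\ge0$. Direct expansion gives
$$b(b+\sigma)\big[2(2-tb)-\Gamma\big]=(1-b)\big[b(2b-1)+\sigma(b^2+4b-1)\big]+\sigma(1-\sigma)b^2,$$
$$b(b+\sigma)\big[\omega V-2\Gamma\big]=2(1-b)(b-\sigma)+2\sigma b^3+\sigma^2b^2.$$
The first right side is positive unless $b=\sigma=1$. The second is clearly nonnegative if $\sigma\le b$. If $\sigma>b$, it is at least
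$$-\Big(\sigma-\frac12\Big)+\frac\sigma4+\frac{\sigma^2}4=\frac{(1-\sigma)(2-\sigma)}4\ge0.$$
So, unless $b=\sigma=1$, we have $\Gamma^2\le\Gamma\omega V/2<\omega(2-tb)V$, and (3.8) is negative definite. The exceptional case occurs only for $t=2$ and on $\ker K$, where (3.8) equals $-d^2-cd-c^2$. This proves (3.4). □

The vector $\xi^k/t$ is the value at $v^k$ of Robinson's normal map [15] for $(\beta/t)F$. The number $\Phi_k/(2\beta)$ is a value of the forward–backward envelope [12] with step $\beta/t$. Related merit functions appear in [11, 13].

We can now prove the convergence theorems.

**Theorem 3.1.** *Consider a general quadratic program, and let $t\le1$. Suppose that either*

(i) *$M$ is positive semidefinite and $\theta<16/17$, or*

(ii) *$\theta<(\sqrt7-1)/2$.*

*Then, from every starting point, $w^k$ and $z^k$ converge linearly to the same point of $\Omega$.*

*Proof.* In case (i) we may assume $\theta>0$, since $\theta=0$ is covered by (ii). We have $\chi_\lambda(0)=4\lambda-1$ and $\chi_{1/4}(\theta)=\theta(1-17\theta/16)>0$. For $\lambda$ slightly larger than $1/4$, the concave function $\chi_\lambda$ is positive at $0$ and $\theta$, hence on $[0,\theta]$. In case (ii), $\chi_1(\kappa)=3-2|\kappa|-2\kappa^2>0$ for $|\kappa|\le\theta$. So (3.1) holds in both cases.

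Put $\xi^k=Br^k$. By (2.5), $\xi^k\in\beta F(z^k)+N_C(z^k)$ and $\xi^{k+1}=B(q^k-d^k)$. Lemma 3.2 gives $\|q^k\|\le\|KB^{-1}\|\|\xi^k\|$, and its merit function therefore satisfies the hypotheses of Lemma 3.1. Finally, $w^k=z^k+B^{-1}\xi^k$. □

Both bounds exceed the value $\theta=0.8$ used in the experiments of [4].

**Theorem 3.2.** *Consider the sparse model with $\theta\le1/2$ and any starting point.*

(i) *If $1<t<2$, then $z^k$ converges linearly to some $\hat z\in\Omega$, and $w^k$ converges linearly to*
$$\hat w=\hat z+\frac{t-1}{t}\,\beta B^{-1}F(\hat z). \tag{3.9}$$
*The point $\hat w$ is not in $\Omega$. If $A^\top y\ne0$, the limit of $x^k=\mu^k-\nu^k$ does not solve (1.1).*

(ii) *If $t=2$, then $\operatorname{dist}(z^k,\Omega)\to0$.*

*Proof.* (i) By (3.3), $\xi^{k+1}$ is a linear function of $(h^k,c^k,d^k)$. So (3.4) allows us to apply Lemma 3.1. By (2.5),
$$tBr^k=\xi^k+(t-1)\beta F(z^k), \tag{3.10}$$
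which gives (3.9). We have $P_C(\hat w-\beta F(\hat w))=\hat z$, and $\hat z\ne\hat w$ because $F(\hat z)\ne0$. Hence $\hat w\notin\Omega$.

Let $\hat x=(I,-I)\hat z$, which solves (1.1). Multiplying (3.9) by $(I,-I)$ gives
$$\lim x^k-\hat x=\frac{2\beta(t-1)}{t}(I-2\beta A^\top A)^{-1}A^\top(A\hat x-y).$$
If $A^\top(A\hat x-y)=0$, the optimality conditions force $\hat x=0$ and then $A^\top y=0$. Otherwise the right side is a nonzero vector in the range of $A^\top$, so $A\lim x^k\ne A\hat x$. All solutions of (1.1) have the same image under $A$, by strict convexity of the squared norm. The last claim follows.

(ii) Since $\Phi_k\le\Phi_0$, the sequences $z^k$, $\xi^k$ and $a^k$ are bounded. By (3.4), $d^k$, $c^k$ and $Kh^k$ tend to zero. Then (3.3) gives
$$\xi^k+\xi^{k+1}=2Kh^k-2c^k-Td^k\to0.$$
Let $\bar z$ be a cluster point of $z^k$. Along a subsequence, $z^k$ and $z^{k+1}$ tend to $\bar z$, while $a^k\to a$ and $a^{k+1}\to a'$ with $a,a'\in N_C(\bar z)$. Thus $\beta F(\bar z)+a+a'=0$, and $\bar z\in\Omega$. □

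The next theorem explains the two different limits. When the projection in Step 2 is idle, the algorithm is a preconditioned Douglas–Rachford iteration, and $z^k$ is its shadow sequence.

**Theorem 3.3.** *Consider the sparse model with $\theta<1$ and $0<t<2$, and replace Step 2 by*
$$w^{k+1}=w^k-\beta F(z^k)-ta^k. \tag{3.11}$$
*Let $D$ be the map of Proposition 2.2 with $\gamma=\beta/t$. Then*
$$v^{k+1}=v^k-QD(v^k),\qquad Q=(I-K)(tI+K).$$
*From every starting point, $z^k$ converges linearly to some $\hat z\in\Omega$, and $w^k$ converges linearly to the point (3.9).*

*Proof.* For $z=P_C(v)$, the affine form of $F$ gives
$$D(v)=(tI+K)^{-1}\big(\beta F(z)+t(v-z)\big).$$
Since $v^{k+1}-v^k=B(w^{k+1}-w^k)$, the recursion follows. The zeros of $D$ are the points $z-(\beta/t)F(z)$ with $z\in\Omega$.

The eigenvalues of $Q$ are $(1-\kappa)(t+\kappa)$ with $0\le\kappa<1$. They are positive and at most $\max\{t,1\}<2$. For every zero $v^*$ of $D$, Proposition 2.2 gives
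$$\|v^{k+1}-v^*\|_{Q^{-1}}^2\le\|v^k-v^*\|_{Q^{-1}}^2-\|D(v^k)\|_{2I-Q}^2. \tag{3.12}$$
Thus $D(v^k)\to0$. As $D$ is piecewise affine, Proposition 2.1 gives $\operatorname{dist}(v^k,D^{-1}(0))\le\eta\|D(v^k)\|$ for large $k$. By (3.12), the distance to $D^{-1}(0)$ in the $Q^{-1}$-norm then contracts geometrically. So the steps $QD(v^k)$ decay geometrically, and $v^k$ converges linearly to a zero of $D$. The claims follow from $z^k=P_C(v^k)$ and (3.10). □

**Remark 3.1.** In the sparse model, Algorithm 2.1 converges locally for every $t<2$ and every $\theta<1$. Only the values outside $[0,1]$ need an argument.

Let $t<1$. Near a solution, $r^k$ is small and $a^k$ is bounded away from zero, so $\langle a^k,Kr^k+(1-t)a^k\rangle>0$. The projection is then active, and
$$w^{k+1}=z^k+Kr^k-\frac{\langle a^k,Kr^k\rangle}{\|a^k\|^2}a^k$$
does not depend on $t$. The algorithm thus coincides with the case $t=0$, which converges and does not increase the distance to that solution [4, Lemma 3.2 and Theorem 3.1].

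Let $1<t<2$. At a point (3.9) we have $\langle a,\hat w-\hat z\rangle=-(t-1)\langle a,B^{-1}a\rangle<0$, where $a=-\beta F(\hat z)/t$. The projection is therefore idle nearby. By (3.12), iterates started close enough stay in that region, and Theorem 3.3 applies.

## 4. Examples and the exact range

The examples in this section are established by proof, not by computation.

**Example 4.1.** Let $A=(1,-1)$, $y=0$ and $\rho=1/\beta$, with any $\theta\in(0,1)$. Then $\Omega=\{0\}$. The subspace $\{\mu_1=\mu_2,\ \nu_1=\nu_2\}$ lies in $\ker M$ and is invariant. On it, $\beta F=e$ and $Kr^k=0$, so the projection in Step 2 is idle when $t\ge1$. Each entry of $v^k$ then follows
$$s\mapsto s-1-t\min\{s,0\}.$$
This map has the fixed point $-1/t$. For $t\ge2$ it also has the two-cycle $\{-2/t,\ 1-2/t\}$.

Start the $\mu$-entries of $v^k$ on the cycle and the $\nu$-entries at the fixed point. Then $w^k$ has period two. If $t>2$, the signal $(I,-I)z^k$ alternates between $0$ and $(1-2/t)e$.

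**Theorem 4.1.** *Fix $\theta\in(0,1/2]$ and $t\in R$. Consider Algorithm 2.1 with $\beta\|M\|=\theta$, on all instances of the sparse model and from all starting points.*

(i) *The sequence $w^k$ always converges to a point of $\Omega$ if and only if $t\le1$.*

(ii) *The relation $\operatorname{dist}(z^k,\Omega)\to0$ always holds if and only if $t\le2$.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2, and necessity in (ii) from Example 4.1. For necessity in (i), suppose $t>1$ and $w^k\to w^*\in\Omega$. Then $r^k\to0$, $q^k\to0$ and $a^k\to-\beta F(w^*)\ne0$. But (2.4) and (2.5) give $\|q^k-Kr^k\|\ge(t-1)\|a^k\|$, a contradiction. □

In view of Theorem 3.3 and Remark 3.1, one might expect Theorem 3.2 to hold for all $\theta<1$. This is false, however close $t$ is to 1.

**Theorem 4.2.** *For every $t\in(1,2]$ there is $\theta_t<1$ with the following property. For each $\theta\in(\theta_t,1)$, there is an instance of (1.1) with $m=1$, $n=2$ and unique solution $x=0$ on which Algorithm 2.1, with $\beta\|M\|=\theta$, has a periodic orbit along which $(I,-I)z^k$ is not identically zero.*

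*Proof.* We construct a periodic solution of (2.3) with prescribed multipliers $\tau_k$, and then tune the data so that (2.4) holds.

*Step 1: two scalar cycles.* Put $\sigma=t-1$, choose an integer $\ell$ with $\sigma\ell>2$, and let $\delta=1/(\sigma\ell-1)\in(0,1)$. Prescribe
$$\tau_1=\ell+1>t,\qquad\tau_2=\dots=\tau_\ell=t.$$
The recursion
$$s_{k+1}=s_k-1-\tau_k\min\{s_k,0\} \tag{4.1}$$
has the following two solutions of period $\ell$, where $2\le k\le\ell$:
$$s_1=-\frac{\ell}{\ell+1},\quad s_k=\ell-k+\frac1{\ell+1};\qquad\qquad s'_1=\sigma\delta-1,\quad s'_k=\ell-k-\delta.$$
No term is zero. The first solution is negative only at $k=1$, and the second only at $k=1$ and $k=\ell$. With these sign patterns fixed, the two return maps are affine, with slopes $-\ell$ and $\sigma\ell$.

*Step 2: the instance.* Put $b=1-\theta$. For $\varepsilon>0$ and $Y\in R$, take
$$A=(1,\varepsilon),\qquad y=\varepsilon Y,\qquad\beta=\frac{\theta}{2(1+\varepsilon^2)},\qquad\rho=\frac1\beta.$$
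With $u=(1,\varepsilon,-1,-\varepsilon)^\top$ we have
$$M=uu^\top,\qquad\beta F(w)=e+\beta(u^\top w-y)u,\qquad Be=e,\qquad Bu=bu.$$
Multiplying (2.3) by $B$ gives the equivalent recursion
$$v^{k+1}=v^k-e-\tau_ka^k+\beta\big[\tau_ku^\top a^k-b(u^\top z^k-y)\big]u. \tag{4.2}$$
Make it affine by imposing the sign pattern
$$a^1=v^1,\qquad a^k=0\ \ (1<k<\ell),\qquad a^\ell=(0,v_2^\ell,0,0)^\top,\qquad z^k=v^k-a^k. \tag{4.3}$$

Use the coordinates $\bar v=(v_1+v_3)/2$, $v_2$, $v_4$ and $U=u^\top v/\varepsilon$, so that $v_1-v_3=\varepsilon(U-v_2+v_4)$. Put $\alpha_k=u^\top a^k/\varepsilon$. Thus $\alpha_1=U^1$, $\alpha_\ell=v_2^\ell$, and $\alpha_k=0$ otherwise. Write
$$g_k=\beta\big[\tau_k\alpha_k-b(U^k-\alpha_k-Y)\big].$$
By (4.2), $\bar v$ follows (4.1) with the sign pattern of $s$. The coordinate $v_2$ follows (4.1) with the pattern of $s'$ and the extra term $\varepsilon^2g_k$. The coordinate $v_4$ follows it with the pattern of $s$ and the extra term $-\varepsilon^2g_k$. Finally,
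$$U^{k+1}=U^k-b\big[\theta(U^k-\alpha_k-Y)+\tau_k\alpha_k\big].$$

*Step 3: periodicity.* Fix $\bar v^1=s_1$ and $U^1=\alpha:=\sigma\delta/(2\ell)$. The orbit has period $\ell$ if
$$v_2^{\ell+1}=v_2^1,\qquad v_4^{\ell+1}=v_4^1,\qquad\sum_{k=1}^\ell\big[\theta(U^k-\alpha_k-Y)+\tau_k\alpha_k\big]=0.$$
These are three affine equations in $(v_2^1,v_4^1,Y)$, and their coefficients extend continuously to $(\varepsilon,b)=(0,0)$. At that point the system is triangular, with diagonal entries $\sigma\ell-1$, $-\ell-1$ and $-\ell$, so it is nonsingular. There its solution has $v_2^k=s_k'$, $v_4^k=s_k$ and $U^k=\alpha$. The third equation reads $2\ell\alpha-\sigma\delta-\ell Y=0$, so $Y=0$.

For small $\varepsilon,b>0$ the system therefore has a solution that depends continuously on $(\varepsilon,b)$, with
$$v^k\to(s_k,s_k',s_k,s_k)^\top,\qquad U^k\to\alpha,\qquad Y\to0$$
as $(\varepsilon,b)\to(0,0)$. Its signs agree with (4.3), so $z^k=P_C(v^k)$. We have obtained a periodic solution of Step 1 of the algorithm and of (2.3).

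*Step 4: the half-space conditions.* Solving $v^k=w^k-\beta F(w^k)$ gives
$$w^k=v^k+e+\frac{\beta\varepsilon}{b}(U^k-Y)u.$$
Since $\langle a^k,z^k\rangle=0$, it follows that
$$\langle a^k,q^k\rangle=\langle a^k,v^{k+1}+e\rangle+\frac{\beta\varepsilon^2}{b}(U^{k+1}-Y)\alpha_k.$$
Set $\varepsilon^2=2\Lambda b$ and let $b\to0$. Uniformly for $\Lambda$ in compact subsets of $(0,\infty)$,
$$\langle a^1,q^1\rangle\to\Lambda\alpha^2-\ell\big(3s_1^2+s_1'^2\big),\qquad\langle a^\ell,q^\ell\rangle\to-\sigma\delta^2-\Lambda\alpha\delta.$$
The first limit changes sign at a positive value of $\Lambda$, and the second is negative. By the intermediate value theorem, for every sufficiently small $b>0$ there is a $\Lambda$, in a fixed compact interval, with
$$\langle a^1,q^1\rangle=0,\qquad\langle a^\ell,q^\ell\rangle<0.$$
At all other steps $a^k=0$. So (2.4) holds throughout, and the periodic sequence is an orbit of Algorithm 2.1.

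As $b\to0$ we have $\|A^\top y\|_\infty\to0$ and $\rho\to2$, so $x=0$ is the unique solution of (1.1) for small $b$. On the other hand, at $k=2$ the second entry of $(I,-I)z^k$ tends to $s_2'-s_2\ne0$. □

The last example shows that the negative range of $t$ cannot be derived from monotonicity alone. Lemma 3.2 does not use polyhedrality. So, for symmetric $M$ and the step sizes of Theorem 3.1, it gives $r^k\to0$ for all $t\le1$ on every compact convex set. This fails for skew-symmetric $M$.

**Example 4.2.** Identify $R^2$ with the complex plane. Let $C$ be the unit disc, $F(w)=iw$, $\beta=\theta\in(0,1)$ and $t\le-1$. The only solution is $0$. Let $\zeta$ be the positive root of
$$\zeta^2+2\theta^2\zeta-1-\theta^2=0.$$
At $2/(2+\theta^2)$ the left side equals $-(\theta^4+\theta^6)/(2+\theta^2)^2<0$, so $\zeta>2/(2+\theta^2)$.

For $w^0=\zeta(1+i\theta)$ we get $z^0=1$ and $a^0=\zeta(1+\theta^2)-1>0$. The point projected in Step 2 has real part $\zeta-ta^0\ge\zeta+a^0>1$. Hence $w^1=1+i\theta(\zeta-1)$, and the equation for $\zeta$ gives $|w^1|=|w^0|$. The algorithm commutes with rotations, so $|z^k|=1$ and $|r^k|=|r^0|>0$ for all $k$.

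## 5. Conclusion

For $\beta\|M\|\le1/2$, the admissible range of $t$ in the sparse model is $(-\infty,1]$ for the main iterates and $(-\infty,2]$ for the projected points. All values $t\le1$ remain admissible for $\beta\|M\|<16/17$. For each $t\in(1,2]$, a step restriction stronger than $\beta\|M\|<1$ is unavoidable.

Two questions remain open. We do not know whether global convergence holds for $t<0$ and $16/17\le\beta\|M\|<1$. For $1<t\le2$, we have shown only that the largest safe bound on $\beta\|M\|$ lies in $[1/2,1)$.
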